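\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\on}{^{\otimes n}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Exp}{Exp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Uniformly growth-rate optimal e-variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a single e-variable is log-optimal for every value of a location nuisance parameter. With three or more real observations, and under mild conditions, this happens in exactly three problems: testing a normal variance and, on the logarithmic scale, testing a gamma or a Pareto shape, each in one direction only. These are also the only location problems in which e-variables can be Rao-Blackwellized with respect to the residuals. With two observations the statement is false. We give the corresponding classifications in $\R^d$ and for replicated linear models. The main tool is a theorem for general i.i.d.\ models that describes the alternatives sharing a given log-optimal e-variable.
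\end{abstract}

\section{Introduction}

Uniformly most powerful tests are scarce, and where they exist they say a great deal about the model. \citet{pfanzagl}, for example, used their existence to characterize one-parameter exponential families. In this article we ask what can be said about a model that has a uniformly optimal \emph{e-variable}.

An e-variable is a nonnegative statistic whose mean does not exceed one under any null distribution. It is \emph{growth-rate optimal} (GRO) for an alternative $Q$ if no other e-variable has a larger expected logarithm under $Q$ \citep{safe}. When the alternative contains a nuisance parameter, the GRO e-variable usually depends on it, and one settles for optimality in the worst case (GROW). No compromise is needed if one e-variable is GRO for every member of the alternative. Following \citet{thesis}, we call it \emph{uniformly GRO}.

Our question comes from the examples with which \citet{rb} illustrate their Rao-Blackwell theorem for e-variables. For testing the variance $\sigma_0^2$ against $\sigma_1^2$ in a normal linear model, they show that the likelihood ratio of the residual sum of squares is uniformly GRO if $\sigma_1>\sigma_0$, and merely GROW if $\sigma_1<\sigma_0$. For the shape of a Pareto distribution with unknown scale, they obtain a GROW e-variable of the same kind. In both problems sufficiency accounts for only part of the reduction. The final e-variable also discards the estimator of the nuisance parameter, although the distribution of that estimator depends on which hypothesis is true. In which models does this second step cost nothing at any alternative?

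For location parameters, and hence for scale parameters of positive data, it turns out that these examples nearly exhaust the possibilities. With $n\ge3$ observations, the only other problem is testing the shape of a gamma distribution (Theorem~\ref{thm:line}). In $\R^d$, for positive densities, the coordinates on which the hypotheses differ must be independent and normal or log-gamma (Theorem~\ref{thm:space}). In a replicated linear model that is not a one-way layout, only the normal variance remains (Theorem~\ref{thm:regression}). We assume neither differentiability nor the existence of a low-dimensional sufficient statistic. Behind these results is Theorem~\ref{thm:tilt}, which involves no group structure: two alternatives can share a GRO e-variable only if their likelihood ratio tilts null densities into null densities.

Several lines of earlier work are close to ours. \citet{perez} prove that, for amenable groups, the likelihood ratio of a maximal invariant is GROW and has the smallest worst-case regret relative to the GRO e-variables. For location models, we determine when that regret is zero. For exponential family nulls, \citet{simple} give conditions under which the GRO e-variable is a simple likelihood ratio, and \citet{hao} compare it with the conditional likelihood ratio, exactly for Gaussian models and asymptotically in general. \citet{corenflos} finds the threshold $\sigma_1\ge\sigma_0$ in a sequential version of the normal problem. The least favourable prior for that problem goes back to \citet{lehmannstein}, and the use of such priors to eliminate nuisance parameters by conditioning to \citet{hajek}. Our three families are those that arise in the classical study of sufficient statistics for a location parameter \citep{dynkin,ferguson}. Here they are forced by an optimality property at a single sample size. To our knowledge, no converse of this kind has been given for e-variables.

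\section{A characterization theorem for GRO e-variables}

\subsection{Preliminaries}

The data $X_1,\dots,X_n$ are i.i.d.\ on a standard Borel space $\mathcal X$ with a $\sigma$-finite measure $\mu$. Under the null their density is $p_\eta$ for some $\eta\in H$, where $H$ is a locally compact separable metric space and $p_\eta(x)$ is jointly measurable. We write $\E_\eta$ for the corresponding expectation, $f\on(x)=\prod_if(x_i)$, and
\[
p_W=\int p_\eta\on\,dW(\eta)
\]
for a measure $W$ on $H$. Given an alternative density $q$, we let $Q$ be the distribution with density $q\on$. Identities between densities hold almost everywhere, and $0\cdot\infty=0$.

We call an e-variable $E$ \emph{GRO for $q$} if it is $Q$-a.s.\ positive and $\E_Q[E'/E]\le1$ for all e-variables $E'$. \citet{numeraire} show that such an e-variable always exists, is unique up to $Q$-null sets, and is characterized by $\E_Q[\log(E'/E)]\le0$ for all e-variables $E'$. It is therefore the maximizer of $\E_Q[\log E]$ whenever the maximum is finite.

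We use two conditions on the null.
\begin{itemize}
\item[(A1)] There is a measurable $w:\mathcal X^n\to(0,1]$ such that, for every bounded measurable $h$, the map $\eta\mapsto\E_\eta[hw]$ is continuous and vanishes at infinity.
\item[(A2)] Mixtures are identifiable from $m$ observations: the only finite signed measure $V$ with $\int p_\eta^{\otimes m}dV(\eta)=0$ is $V=0$.
\end{itemize}
Every location family $p_\eta=p(\cdot-\eta)$ on $\R^d$ satisfies (A1), with $w(x)=e^{-|x_1|}$. It satisfies (A2) with $m=1$ if the characteristic function of $p$ is nonzero on a dense set \citep{teicher}. This covers all infinitely divisible densities and all densities with a finite moment generating function near zero.

A regular exponential family with statistic $T$ satisfies both conditions if $\sum_{i\le m}T(X_i)$ has a Lebesgue density and $n\ge m$. Here (A2) is the uniqueness theorem for Laplace transforms. For (A1), take $w$ to be a positive continuous function of $\sum_{i\le n}T(X_i)$ that vanishes at infinity on the interior of the convex support. On compact subsets of this interior, the likelihood tends to zero uniformly as $\eta$ leaves the compact subsets of $H$.

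The role of (A1) is to ensure that GRO e-variables come from priors.

\begin{lemma}\label{lem:prior}
An e-variable $E$ is GRO for $q$ if
\begin{equation}\label{eq:prior}
q\on=E\,p_W
\end{equation}
for some probability measure $W$. The converse holds if (A1) is satisfied and $q$ is absolutely continuous with respect to some $p_\eta$.
\end{lemma}

The first assertion is essentially due to \citet{safe}. Both are proved in Appendix~\ref{app:prior}. We call $W$ the \emph{prior of $E$ at $q$}. It is unique if (A2) holds and $n\ge m$.

\subsection{Main result}

\begin{theorem}\label{thm:tilt}
Assume (A1) and (A2), that $n\ge2m+1$, and that some $p_\eta$ is positive. Let $q$ and $q'$ be positive densities, and let $E$ be GRO for $q$, with prior $W$. Then $E$ is also GRO for $q'$ if and only if there are measurable maps $\Phi:H\to H$ and $c:H\to(0,\infty)$ such that $\int c^n\,dW=1$ and
\begin{equation}\label{eq:tilt}
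\frac{q'}{q}\,p_\eta=c(\eta)\,p_{\Phi(\eta)}\qquad\text{for $W$-almost every }\eta.
\end{equation}
In that case the prior of $E$ at $q'$ is the image of $c^n\,dW$ under $\Phi$.
\end{theorem}

\begin{proof}
Given $\Phi$ and $c$, the image $W'$ of $c^ndW$ is a probability measure with $p_{W'}=(q'/q)\on p_W$. Hence $(q')\on=Ep_{W'}$, and Lemma~\ref{lem:prior} applies.

Conversely, let $E$ be GRO for $q'$, with prior $W'$. Eliminating $E$ from the two instances of \eqref{eq:prior} gives $(q')\on p_W=q\on p_{W'}$. Put $\rho=q'/(q+q')$, $u(\eta)=\int\rho p_\eta\,d\mu\in(0,1)$ and $v=1-u$. Define probability densities and finite measures by
\[
a_\eta=\frac{\rho p_\eta}{u(\eta)},\qquad b_\eta=\frac{(1-\rho)p_\eta}{v(\eta)},\qquad d\alpha=u^ndW,\qquad d\beta=v^ndW'.
\]
Dividing by $(q+q')\on$ and integrating out coordinates, we obtain
\begin{equation}\label{eq:moments}
\int a_\eta^{\otimes j}\,d\alpha(\eta)=\int b_\eta^{\otimes j}\,d\beta(\eta),\qquad j\le n.
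\end{equation}
We will show that agreement up to order $2m+1$ forces agreement of all orders.

For bounded measurable $f$ on $\mathcal X^m$, let $Af(\eta)=\int fa_\eta^{\otimes m}$ and $Bf(\eta)=\int fb_\eta^{\otimes m}$. The range of $A$ is dense in $L^2(\alpha)$. Indeed, if $\varphi\in L^2(\alpha)$ is orthogonal to it, then $\int\varphi\,u^{n-m}p_\eta^{\otimes m}dW=0$, because $\rho>0$. By Cauchy-Schwarz,
\[
\int|\varphi|\,u^{n-m}dW\le\|\varphi\|_{L^2(\alpha)}\Big(\int u^{n-2m}dW\Big)^{1/2}<\infty,
\]
so (A2) gives $\varphi=0$. Likewise, the range of $B$ is dense in $L^2(\beta)$. By \eqref{eq:moments} with $j=2m$, we have $\langle Af,Ag\rangle=\langle Bf,Bg\rangle$. The map $Af\mapsto Bf$ therefore extends to a unitary operator $U$ from $L^2(\alpha)$ onto $L^2(\beta)$, with $U1=1$.

Let $C_1,C_2,\dots$ enumerate a countable algebra that generates the $\sigma$-field of $\mathcal X$. Let $M_i$ and $M_i'$ be multiplication by $\int_{C_i}a_\eta\,d\mu$ and by $\int_{C_i}b_\eta\,d\mu$, respectively. By \eqref{eq:moments} with $j=2m+1$, we have $\langle M_iAf,Ag\rangle=\langle M_i'Bf,Bg\rangle$. Thus $M_i=U^{-1}M_i'U$, and so
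\[
\langle M_{i_1}\cdots M_{i_l}1,1\rangle=\langle M_{i_1}'\cdots M_{i_l}'1,1\rangle\qquad\text{for all }l\text{ and }i_1,\dots,i_l.
\]
This says that the image of $\alpha$ under $\eta\mapsto(\int_{C_i}a_\eta)_i$ and the image of $\beta$ under $\eta\mapsto(\int_{C_i}b_\eta)_i$ have the same moments. Being finite measures on $[0,1]^{\mathbb N}$, they coincide.

The second of these maps is injective by (A2). By the Lusin-Souslin theorem, it has a Borel range and a Borel inverse. Hence there is a measurable $\Phi$ that carries $\alpha$ to $\beta$ and satisfies $a_\eta=b_{\Phi(\eta)}$ for $\alpha$-almost every $\eta$. This is \eqref{eq:tilt}, with $c=u/(v\circ\Phi)$. Finally, $dW'=v^{-n}d\beta$ is the image of $c^ndW$, which therefore has mass one.
\end{proof}

\begin{remark}
The principle that three conditionally independent observations identify a latent structure is due to \citet{kruskal}. Operator versions appear in \citet{hu} and \citet{vandermeulen}, and the proof above adapts this idea. Example~\ref{ex:sech} shows that the theorem fails for $m=1$ and $n=2$.
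\end{remark}

\subsection{Curved and flat nulls}

Viewed in the space of log-densities modulo constants, \eqref{eq:tilt} says that the null contains a translate of the alternative through almost every point of the prior. We spell out what this means in two opposite situations. In both, we assume (A1), (A2), $n\ge2m+1$, and that all densities are positive.

Call the null \emph{parallelogram-free} if $p_{\eta'}/p_\eta\propto p_{\zeta'}/p_\zeta$ with $\eta'\ne\eta$ implies $\zeta=\eta$. The Student $t_\nu$ location family is an example: $p_{\eta'}/p_\eta$ is a power of a rational function whose zeros $\eta\pm i\sqrt\nu$ determine $\eta$.

\begin{corollary}\label{cor:curved}
Suppose that the null is parallelogram-free and the alternative contains at least two distributions. Then every uniformly GRO e-variable has the form $\prod_ie(X_i)$, and the product of the same function $e$ is uniformly GRO at every sample size.
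\end{corollary}

\begin{proof}
Take distinct alternatives $q$ and $q'$. In \eqref{eq:tilt} we have $\Phi(\eta)\ne\eta$ and $p_{\Phi(\eta)}/p_\eta\propto q'/q$, so $W$ is a point mass. Thus $E=e_q\on$ with $e_q=q/p_{\eta(q)}$. Since $E$ does not depend on $q$, neither does $e=e_q$. Since $\E_\eta[e(X_1)]^n\le1$, every product of copies of $e$ is an e-variable, and it satisfies \eqref{eq:prior}.
\end{proof}

Next, let $p_\eta=\exp(\eta^\top T-\psi(\eta))$ be a regular exponential family with $H\subseteq\R^k$. Put $S=\sum_iT(X_i)$, and write $\E_H[\,\cdot\mid S]$ for conditional expectation under the null.

\begin{corollary}\label{cor:flat}
A uniformly GRO e-variable can exist only if the alternative has the form $q_\gamma\propto q\exp(\gamma^\top T)$, $\gamma\in\Gamma\subseteq\R^k$. If it has this form and $\Gamma$ has nonempty interior, then one exists if and only if the law of $S$ under each alternative is a mixture of its laws under the null. It is then the conditional likelihood ratio $E^{\mathrm c}=q\on/\E_H[q\on\mid S]$.
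\end{corollary}

\begin{proof}
The first claim follows from \eqref{eq:tilt}. The statistic $E^{\mathrm c}$ is an e-variable and is unchanged when $q$ is replaced by $q_\gamma$. It satisfies \eqref{eq:prior} at $q_\gamma$ exactly when $\E_H[q_\gamma\on\mid S]=p_W$, that is, when $S$ has the same law under $q_\gamma\on$ and under $p_W$.

It remains to show that a uniformly GRO e-variable $E$ equals $E^{\mathrm c}$. Let $W_\gamma$ be its prior at $q_\gamma$, and fix $\gamma_0\in\Gamma$. Integrating \eqref{eq:prior} shows that $\E_\eta[E]=1$ for $W_\gamma$-almost every $\eta$. By Theorem~\ref{thm:tilt}, $W_\gamma$ is equivalent to the translate of $W_{\gamma_0}$ by $\gamma-\gamma_0$. By Fubini's theorem, the analytic function $\eta\mapsto\E_\eta[E]$ equals one on a set of positive Lebesgue measure, and hence everywhere. Completeness gives $\E_H[E\mid S]=1$. Since $E$ is $q\on$ divided by a function of $S$, it follows that $E=E^{\mathrm c}$.
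\end{proof}

\section{Applications}

\subsection{Setup}

Let $p$ and $q$ be Lebesgue densities on $\R^d$, with $q$ absolutely continuous with respect to $p$. We consider the problem
\begin{equation}\label{eq:location}
H_0:X_i\overset{\text{i.i.d.}}{\sim}p(\cdot-\eta),\ \eta\in\R^d,\qquad H_1:X_i\overset{\text{i.i.d.}}{\sim}q(\cdot-\gamma),\ \gamma\in\R^d.
\end{equation}
Translating $p$ and $q$ separately does not change the problem, and an invertible linear transformation of the observations gives an equivalent one. As before, $Q$ has density $q\on$.

For $t\in\R^d$ write $x+t=(x_1+t,\dots,x_n+t)$. The residuals $D=(X_i-X_1)_{i\ge2}$ have null density $\bar p(x)=\int p\on(x+t)\,dt$. Let $F_p^x$ be the probability measure on $\R^d$ with density $t\mapsto p\on(x+t)/\bar p(x)$. Under $\eta=0$, the data given $D=D(x)$ are distributed as $x+t$ with $t\sim F_p^x$. Define $\bar q$ and $F_q^x$ in the same way. The likelihood ratio of the residuals, $E^*=\bar q/\bar p$, is a translation-invariant e-variable.

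The residuals are not sufficient, so the Rao-Blackwell theorem of \citet{rb} does not apply to them. The following lemma says that conditioning on them preserves validity precisely when a uniformly GRO e-variable exists.

\begin{lemma}\label{lem:rb}
For problem \eqref{eq:location}, the following are equivalent.
\begin{itemize}
\item[(a)] There is a uniformly GRO e-variable.
\item[(b)] For every e-variable $E$, the statistic $G=\E_Q[E\mid D]$, set to zero where $\bar q=0$, is an e-variable.
\item[(c)] There is a probability measure $W$ such that $F_q^x=F_p^x*W$ for $Q$-almost every $x$.
\end{itemize}
In that case $E^*$ is uniformly GRO, and (c) holds for any prior $W$ of $E^*$ at $q$.
\end{lemma}

\begin{proof}
Let $E$ be uniformly GRO, with prior $W$ at $q$. For each $t$, the e-variable $E(\cdot+t)$ is also GRO for $q$, so it equals $E$ $Q$-a.s. By \eqref{eq:prior} and Fubini's theorem, for $Q$-almost every $x$,
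\[
q\on(x+t)=E(x)\,p_W(x+t)\qquad\text{for almost every }t.
\]
Integration over $t$ gives $E(x)=E^*(x)$, and division by $\bar q(x)$ then gives (c). Moreover, $E^*$ is GRO for $q$, and so by invariance for every translate of $q$.

If (c) holds, then by translation it holds almost everywhere on $\{\bar q>0\}$. On that set, $G(x)=\iint E(x+t+\eta)\,dF_p^x(t)\,dW(\eta)$. Hence $\E_0[G]\le\int\E_\eta[E]\,dW(\eta)\le1$. As $G$ is invariant, (b) follows.

If (b) holds, let $E$ be GRO for $q$. Then $\E_Q[G/E]\le1$, while conditioning on $D$ gives $\E_Q[E/G]\le1$. Since $u+1/u>2$ for positive $u\ne1$, we have $G=E$ $Q$-a.s. The invariant e-variable $G$ is thus GRO for $q$ and all its translates.
\end{proof}

\begin{remark}
Under (b), Jensen's inequality shows that $G$ has at least the expected utility of $E$ under $Q$, for every concave utility for which both are defined. The expected utility of an invariant e-variable does not depend on $\gamma$. Uniform optimality for the logarithm therefore carries over to these utilities: an optimal invariant e-variable is optimal among all e-variables, at every $\gamma$.
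\end{remark}

\subsection{Location families}

The following three pairs of densities on $\R$ will be our building blocks:
\begin{itemize}
\item[(N)] $p=N(0,1)$ and $q=N(0,\sigma^2)$, with $\sigma>1$;
\item[(G)] $p(x)\propto\exp(\kappa_0x-e^x)$ and $q(x)\propto\exp(\kappa_1x-e^x)$, with $0<\kappa_1<\kappa_0$;
\item[(P)] $p(x)=e^{-x}$ and $q(x)=\alpha e^{-\alpha x}$ on $(0,\infty)$, with $0<\alpha<1$.
\end{itemize}
In terms of $Y_i=e^{X_i}$, (G) tests the shape of a gamma distribution and (P) the shape of a Pareto distribution, with the scale unknown.

All three pairs satisfy Lemma~\ref{lem:rb}(c) for every $n$. For (N), take $W=N(0,(\sigma^2-1)/n)$, as do \citet{rb}. For (G), $F_p^x$ is the law of $\log\Gamma_{n\kappa_0}-\log\sum_ie^{x_i}$, where $\Gamma_s$ is a gamma variable of shape $s$. Multiplying $\Gamma_{n\kappa_0}$ by an independent $\mathrm{Beta}(n\kappa_1,n\kappa_0-n\kappa_1)$ variable gives $\Gamma_{n\kappa_1}$, so $W$ is the law of the logarithm of that beta variable. For (P), $F_p^x$ is the exponential law $\Exp(n)$ of rate $n$, shifted by $-\min_ix_i$. Laplace transforms show that $W=\alpha\delta_0+(1-\alpha)\Exp(n\alpha)$ works.

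\begin{theorem}\label{thm:line}
Let $d=1$ and $n\ge3$. Let $p$ and $q$ be continuous and positive on open intervals $I_p\supseteq I_q$ and zero elsewhere, and suppose that $q$ is not a translate of $p$. If $I_p=\R$, assume that the characteristic function of $p$ is nonzero on a dense set. Then a uniformly GRO e-variable for \eqref{eq:location} exists if and only if $(p,q)$ is of type (N), (G) or (P), up to separate translations and multiplication of the data by a nonzero constant.
\end{theorem}

For $I_q=\R$ this is a special case of the next theorem. The other cases are treated in Appendix~\ref{app:boundary}.

\begin{theorem}\label{thm:space}
Let $n\ge3$, let $p$ and $q$ be continuous and positive on $\R^d$, and let the characteristic function of $p$ be nonzero on a dense set. Then a uniformly GRO e-variable for \eqref{eq:location} exists if and only if, up to separate translations and an invertible linear change of coordinates,
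\[
p=p_1\otimes\dots\otimes p_k\otimes g,\qquad q=q_1\otimes\dots\otimes q_k\otimes g,
\]
where $0\le k\le d$, each $(p_j,q_j)$ is of type (N) or (G), and $g$ is a density on $\R^{d-k}$.
\end{theorem}

\begin{proof}
If $p$ and $q$ factor over the same blocks of coordinates, so do $F_p^x$ and $F_q^x$. Condition (c) of Lemma~\ref{lem:rb} then holds if and only if it holds in each block: take marginals of $W$ in one direction and products in the other. This proves sufficiency, with $W=\delta_0$ in the block of $g$.

For necessity we use induction on $d$. Let $W$ be the prior of $E^*$ at $q$, and put $L=\log p$, $K=\log q$ and $a_\eta=L(\cdot-\eta)-K$. Then
\begin{equation}\label{eq:harmonic}
\frac1{E^*(x)}=\int\exp\Big(\sum_{i=1}^na_\eta(x_i)\Big)\,dW(\eta).
\end{equation}

Suppose first that $a_\eta$ is affine for $W$-almost every $\eta$. Then $E^*$ is almost everywhere a function of $\sum_ix_i$. It is also a function of the residuals, so it is constant, and $q\on=p_W$. Comparing the marginals of orders one and two shows that $\int_Cp_\eta$ has variance zero under $W$, for every Borel set $C$. Hence $q$ is a translate of $p$, which is the case $k=0$.

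Otherwise, apply Theorem~\ref{thm:tilt} with $q'=q(\cdot-t)$. For every $t$ and $W$-almost every $\eta$, there is a $\phi\in\R^d$ such that
\begin{equation}\label{eq:functional}
K(\cdot-t)+a_\eta-L(\cdot-\phi)\quad\text{is constant}.
\end{equation}
The triples $(\eta,t,\phi)$ satisfying \eqref{eq:functional} form a closed set, so its projection on $(\eta,t)$ is Borel. By Fubini's theorem, there is an $\eta$ such that $a_\eta$ is not affine and \eqref{eq:functional} is solvable for almost every $t$.

We solve this functional equation in Lemma~\ref{lem:functional} in Appendix~\ref{app:functional}. In suitable coordinates, it gives $p=p_1\otimes p'$ and $q=q_1\otimes q'$, where $p_1$ and $q_1$ are univariate and are either both centred normal or both proportional to functions of the form $\exp(\kappa x-e^x)$. Condition (c) holds in both blocks, so the induction hypothesis applies to $(p',q')$ if $d>1$.

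In the first block, (c) implies that $F_{q_1}^x$ has at least the variance of $F_{p_1}^x$. This variance is $\sigma^2/n$ in the normal case. In the other case it is the trigamma function at $n\kappa$, which is strictly decreasing. Thus either $(p_1,q_1)$ is, after rescaling, of type (N) or (G), or $p_1=q_1$ and this factor can be absorbed into $g$.
\end{proof}

To illustrate, with $n\ge3$ there is no uniformly GRO e-variable for the scale of a Laplace, logistic or Student distribution with unknown location. Nor is there one for the shape of a Weibull distribution with unknown scale. For the gamma shape with $\kappa_1<\kappa_0$ there is one, namely
\[
E^*=\frac{\Gamma(n\kappa_1)\Gamma(\kappa_0)^n}{\Gamma(n\kappa_0)\Gamma(\kappa_1)^n}\prod_{i=1}^n\bigg(\frac{Y_i}{\sum_jY_j}\bigg)^{\kappa_1-\kappa_0}.
\]
The Pareto e-variable that \citet{rb} show to be GROW is uniformly GRO exactly when the alternative has the smaller shape parameter. More generally, existence for one $n\ge3$ implies existence for every $n$. The next example shows that two observations are not enough.

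\begin{example}\label{ex:sech}
Let $n=2$, $p(x)=\sech(x)/\pi$ and $q(x)=b\sech(bx)/\pi$, with $0<b<1$. Put $\delta=x_1-x_2$. Up to the shift $-(x_1+x_2)/2$, the density of $F_q^x$ is proportional to $1/(\cosh2bt+\cosh b\delta)$. We use the classical integral
\[
\int_{\R}\frac{e^{i\xi t}\,dt}{\cosh t+\cosh z}=\frac{2\pi\sin(\xi z)}{\sinh(z)\sinh(\pi\xi)},\qquad z\in(\R\setminus\{0\})\cup i(0,\pi).
\]
It shows that the characteristic function of this density is proportional to $\sin(\xi\delta/2)/\sinh(\pi\xi/(2b))$. For $F_p^x$, set $b=1$. The ratio of the two characteristic functions is
\[
\frac{\sinh(\pi\xi/2)}{b\,\sinh(\pi\xi/(2b))},
\]
which does not depend on $x$. By the same integral with $z=i\pi b$, it is the characteristic function of the density proportional to $1/(\cosh2b\eta+\cos\pi b)$. So (c) holds, and $E^*=b^2\sinh(\delta)/\sinh(b\delta)$ is uniformly GRO.

By Theorem~\ref{thm:line}, no uniformly GRO e-variable exists once a third observation is added. The proof of Theorem~\ref{thm:space} uses $n\ge3$ only through Theorem~\ref{thm:tilt}, so that theorem also fails for $n=2$.
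\end{example}

\begin{remark}
The supports in Theorem~\ref{thm:line} cannot be arbitrary. Let $X_i=N_i+U_i$, where $P(N_i=j)\propto\theta^j$ on the nonnegative integers and $U_i$ is independent and uniform on $(0,1/3)$. Then $F^x$ is a geometric law with ratio $\theta^n$, convolved with a uniform law that does not depend on $\theta$. If $\theta_0<\theta_1<1$, then $(1-\theta_0^nz)/(1-\theta_1^nz)$ has nonnegative Taylor coefficients, so (c) holds.
\end{remark}

\subsection{Testing the error distribution in a linear model}

We return to the regression example. Let $Z\in\R^{r\times k}$ have rank $k$ and distinct rows $z_1,\dots,z_r$, and let its column space $\col Z$ contain the constant vector. We observe $n$ replicates,
\[
Y_{ij}=z_i^\top\beta+\varepsilon_{ij},\qquad i\le r,\quad j\le n,
\]
with $\beta\in\R^k$ unknown. The errors are i.i.d., with density $p$ under the null and $q$ under the alternative. If $r=k$, this is a one-way layout and splits into $k$ location problems. One further design point is enough to exclude the gamma family.

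\begin{theorem}\label{thm:regression}
Let $r>k$ and $n\ge3$. Let $p$ and $q$ satisfy the conditions of Theorem~\ref{thm:space} with $d=1$, and suppose that $q$ is not a translate of $p$. Then a uniformly GRO e-variable exists if and only if $p$ and $q$ are normal and $q$ has the larger variance.
\end{theorem}

Sufficiency is proved by \citet[Section~3.2]{rb}, and we prove necessity in Appendix~\ref{app:regression}. Their example is thus the only one of its kind in these models.

\section{Discussion}

Our results show that uniform growth-rate optimality is exceptional. Outside the families listed here, an analyst who knew the alternative's location could always beat the invariant e-variable, even though that e-variable is optimal in the worst case.

Several questions remain open. We do not know whether the condition on the characteristic function can be dropped, or whether Theorem~\ref{thm:regression} needs replication. We have also not classified multivariate densities with restricted support. Finally, one may weaken condition (c) to $F_q^x*W_1=F_p^x*W_0$, which says that $E^*$ is a Bayes factor for two proper priors. This holds in our three families in both directions, as one sees by interchanging $p$ and $q$. Theorem~\ref{thm:tilt} does not apply when both hypotheses are mixed, and it would be interesting to know whether any other family has this property for some $n\ge3$.

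\appendix

\section*{Appendix}

Appendix~\ref{app:functional} solves the functional equation \eqref{eq:functional}. Appendix~\ref{app:omitted} gives the remaining proofs.

\section{A functional equation for log-densities}\label{app:functional}

\begin{lemma}\label{lem:functional}
Let $p=e^L$ and $q=e^K$ be continuous positive densities on $\R^d$, and let $a$ be continuous and not affine. Suppose that for every $t$ in a set of positive Lebesgue measure there is a $\phi$ such that $K(\cdot-t)+a-L(\cdot-\phi)$ is constant.

Then, up to separate translations and an invertible linear change of coordinates, the first coordinate is independent of the others under both $p$ and $q$. Its two densities are either both centred normal, or proportional to $\exp(\kappa_0x-e^x)$ and $\exp(\kappa_1x-e^x)$ for some $\kappa_0,\kappa_1>0$.
\end{lemma}

\begin{proof}
Derivatives of $K$ and $L$ are taken in the sense of distributions, and $f\doteq g$ means that $f-g$ is constant. We use two facts that hold for every continuous $L$ with $e^L$ integrable.
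\begin{itemize}
\item[(F1)] The derivatives $\partial_1L,\dots,\partial_dL$ are linearly independent modulo constants. Otherwise $L$ would be affine along all lines in some direction, and $e^L$ would have an infinite integral on each of them.
\item[(F2)] If $\zeta$ is a smooth, compactly supported probability density, then $\tilde L=L*\zeta$ tends to $-\infty$ at infinity. Indeed, $e^{\tilde L}\le e^L*\zeta$ by Jensen's inequality.
\end{itemize}
By (F2), for large $R$ the function $\tilde L(x)+|x|^2/R^2$ attains its maximum over $\{|x|\le R\}$ at an interior point $x_0$. There $\nabla^2\tilde L$ is negative definite. We choose coordinates in which $\nabla^2\tilde L(x_0)=-I$.

\emph{Step 1: differentiating the equation.} Fix a point of $\R^d$. By (F1), there are test functions $f_1,\dots,f_d$ with integral zero such that the smooth map
\[
\Psi(\phi)=\Big(\int L(x-\phi)f_j(x)\,dx\Big)_{j\le d}
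\]
has an invertible derivative at that point. It is thus a diffeomorphism on an open neighbourhood $O$. Countably many such neighbourhoods cover $\R^d$. For one of them, the $\sigma$-compact set $T$ of those $t$ that have a solution $\phi\in O$ has positive measure. On $T$ that solution equals
\[
\phi(t)=\Psi^{-1}\bigg(\Big(\int\{K(x-t)+a(x)\}f_j(x)\,dx\Big)_{j\le d}\bigg),
\]
and this formula defines a smooth map on an open set containing $T$.

For every test function $f$ with integral zero, the smooth function
\[
t\mapsto\int\{K(x-t)+a(x)-L(x-\phi(t))\}f(x)\,dx
\]
vanishes on $T$. Let $t_0\in T$ be a Lebesgue density point. All derivatives of the function vanish at $t_0$, since a nonzero leading Taylor term would keep it nonzero on a truncated open cone with vertex $t_0$.

Replace $K$ by $K(\cdot-t_0)$ and $L$ by $L(\cdot-\phi(t_0))$, and put $\Lambda_{ik}=\partial_i\phi_k(t_0)$. The derivatives of orders zero, one and two give
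\begin{gather}
a\doteq L-K,\qquad\nabla K\doteq\Lambda\nabla L,\label{eq:first}\\
\partial_i\partial_jK\doteq(\Lambda\,\nabla^2L\,\Lambda^\top)_{ij}-\sum_k\partial_i\partial_j\phi_k(t_0)\,\partial_kL.\label{eq:second}
\end{gather}
The matrix $\Lambda$ is invertible by (F1) for $K$. Also $\Lambda\ne I$, because $a$ is not affine.

\emph{Step 2: splitting off a block.} By \eqref{eq:first}, the matrix $\Lambda\nabla^2L=\nabla^2K$ is symmetric. Convolving with $\zeta$ and evaluating at the point where $\nabla^2\tilde L=-I$ shows that $\Lambda$ is symmetric. It therefore commutes with $\nabla^2L$.

Let $V$ be an eigenspace of $\Lambda$ with eigenvalue $\lambda\notin\{0,1\}$, and take orthonormal coordinates $(y,z)$ on $V\oplus V^\perp$. Commutation makes the mixed derivatives of $L$ in $y$ and $z$ vanish. Together with \eqref{eq:first}, this gives
\begin{equation}\label{eq:split}
L=L_1(y)+L_2(z),\qquad K=\lambda L_1(y)+b^\top y+K_2(z)
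\end{equation}
for some vector $b$. For indices $i,j$ of $y$, equation \eqref{eq:second} now says that $\lambda(1-\lambda)\partial_i\partial_jL_1$ is a constant plus a linear combination of the $\partial_kL$. Integrating against a test function of $z$ with integral one, we obtain constants $B_{ij}$ and $C_{ijk}$ such that
\begin{equation}\label{eq:linear}
\partial_i\partial_jL_1=\sum_kC_{ijk}\,\partial_kL_1-B_{ij},
\end{equation}
where all indices refer to $y$.

\emph{Step 3: diagonalizing the block.} A mollification $\tilde L_1$ also satisfies \eqref{eq:linear}, and by (F2) it has a maximizer $y_0$. Hence $B=-\nabla^2\tilde L_1(y_0)$ is positive semidefinite. If $Bv=0$ for some $v\ne0$, then $s\mapsto\nabla\tilde L_1(y_0+sv)$ solves a homogeneous linear differential equation with initial value zero. This would make $\tilde L_1$ constant on a line, contradicting (F2). So $B$ is positive definite, and after a linear change of $y$ we may assume $B=I$.

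Differentiating \eqref{eq:linear} at $y_0$ gives $C_{ijk}=-\partial_i\partial_j\partial_k\tilde L_1(y_0)$, so $C$ is symmetric in all three indices. Let $C_i$ be the matrix $(C_{ijk})_{j,k}$. By \eqref{eq:linear}, we have $\partial_j\partial_i\nabla L_1\doteq C_iC_j\nabla L_1$, and so $C_iC_j=C_jC_i$ by (F1). A rotation of $y$ therefore makes all these symmetric matrices diagonal. By the symmetry of $C$, it follows that $C_{ijk}=0$ unless $i=j=k$.

Thus $L_1$ is a sum of functions of single coordinates, and the first of them satisfies $\ell''=c\ell'-1$ for some $c\in\R$. By \eqref{eq:split}, the coordinate $y_1$ is independent of the others under both densities, with log-densities $\ell$ and $\lambda\ell+b_1y_1$ up to constants. If $c=0$, both are quadratic, and both laws are normal. If $c\ne0$, then $\ell\doteq y_1/c-Ae^{cy_1}$, and integrability forces $A>0$. In the coordinate $x=cy_1$, both log-densities have the form $\kappa x-A'e^x$. Integrability gives $\kappa,A'>0$, and a translation makes $A'=1$.
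\end{proof}

\section{Omitted proofs}\label{app:omitted}

\subsection{Proof of Lemma~\ref{lem:prior}}\label{app:prior}

If \eqref{eq:prior} holds, then $0<E<\infty$ $Q$-a.s., and $\E_Q[E'/E]\le\int E'p_W\le1$ for every e-variable $E'$.

Conversely, let $E$ be GRO for $q$. By absolute continuity, it is finite $Q$-a.s. Put $g=q\on/E$ where $q\on>0$, and $g=0$ elsewhere. Then $\int gE'\le1$ for every e-variable $E'$. In particular, $g$ is integrable and
\begin{equation}\label{eq:polar}
\int ghw\le\sup_\eta\E_\eta[hw]\qquad\text{for all bounded }h\ge0.
\end{equation}
The sub-probability measures $W$ on $H$ form a vaguely compact set. By (A1), the set $\mathcal C$ of the corresponding functions $wp_W$ is convex and weakly compact in $L^1(\mu\on)$. Hence $\mathcal C-L^1_+$ is convex and closed.

If $wg$ were outside this set, the Hahn-Banach theorem would give a bounded $h$ that strictly separates them. Such an $h$ must be nonnegative, contradicting \eqref{eq:polar}. So $g\le p_W$ for some sub-probability measure $W$, and thus $q\on\le Ep_W$. Integrating gives $1\le\int\E_\eta[E]\,dW\le W(H)\le1$. Equality holds throughout, which proves \eqref{eq:prior}. \qed

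\subsection{Proof of Theorem~\ref{thm:line}}\label{app:boundary}

It remains to prove necessity when $I_q\ne\R$. Let $W$ be a prior of $E^*$ at $q$. The support $J_p$ of $F_p^x$ is the closure of $\bigcap_i(I_p-x_i)$, and similarly for $J_q$. By Lemma~\ref{lem:rb}(c),
\[
J_p+\supp W\subseteq J_q\subseteq J_p.
\]
So $I_p$ and $I_q$ are bounded on the same sides.

If they are bounded on both sides, then $W=\delta_0$ and $I_p=I_q$. The continuous function $(q/p)\on$ then agrees almost everywhere on $I_p^n$ with $E^*$, so it is translation invariant there. Evaluating it on the diagonal shows that $q=p$, which is excluded.

After reflection and translations, we may thus assume $I_p=I_q=(0,\infty)$. Condition (c) then gives $\min\supp W=0$. Write $x=(s,s+y_2,\dots,s+y_n)$ with $s,y_i>0$, and let $d\nu_s(\eta)=p(s-\eta)\,dW(\eta)$ on $[0,s)$. This measure is nonzero for all $s>0$ and finite for almost all $s$. By \eqref{eq:prior}, for $s$ in a set $\mathcal G$ of full measure and almost every $y$,
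\begin{equation}\label{eq:edge}
\frac1{E^*(x)}=\frac1{q(s)}\int\prod_{i=2}^n\frac{p(s-\eta+y_i)}{q(s+y_i)}\,d\nu_s(\eta).
\end{equation}
The left side does not depend on $s$, and the right side is continuous in $y$. The right side is therefore the same function of $y$ for all $s\in\mathcal G$.

Put $\rho=q/p$. As $s\downarrow0$, the integrand in \eqref{eq:edge} converges to $\prod_i\rho(y_i)^{-1}$, uniformly in $\eta\in[0,s)$. Taking the ratio of the values at two points $y$ shows that the common function is a constant multiple of $\prod_i\rho(y_i)^{-1}$. For $s\in\mathcal G$, it follows that $\int\prod_{i\ge2}u_{s,\eta}(y_i)\,d\nu_s(\eta)$ does not depend on $y_2,\dots,y_n$, where
\[
u_{s,\eta}(y)=\rho(y)\,\frac{p(s-\eta+y)}{q(s+y)},\qquad y>0.
\]
Since $n\ge3$, expanding the square gives, for all $y,y'>0$,
\[
\int\{u_{s,\eta}(y)-u_{s,\eta}(y')\}^2\,u_{s,\eta}(1)^{n-3}\,d\nu_s(\eta)=0.
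\]
By continuity, $u_{s,\eta}$ is a constant function for every $\eta\in\supp W\cap[0,s)$.

For $\eta=0$, this says that $\rho(y)/\rho(s+y)$ does not depend on $y$. Hence $\rho(y)\propto e^{by}$, where $b\ne0$ because $q\ne p$. For general $\eta\in\supp W$, it now says that $p(s-\eta+y)/p(s+y)$ does not depend on $y$. Letting $s\downarrow\eta$, we find a constant $\lambda(\eta)>0$ with
\begin{equation}\label{eq:memoryless}
p(x-\eta)=\lambda(\eta)\,p(x),\qquad x>\eta.
\end{equation}
Consequently, $p_W(x)=p\on(x)\int_{[0,s)}\lambda^ndW$, where $s=\min_ix_i$. Invariance of $E^*=q\on/p_W$ makes this integral proportional to $e^{nbs}$ for almost every $s$. Therefore $b>0$ and $\supp W=[0,\infty)$. Now \eqref{eq:memoryless} holds for all $\eta\ge0$, so $p$ is an exponential density. Finally, $q\propto e^{bx}p$ is exponential with a smaller rate, which is type (P). \qed

\subsection{Proof of Theorem~\ref{thm:regression}}\label{app:regression}

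Regard each replicate as one observation in $\R^r$. Since $Z$ has rank $k$, conditions (A1) and (A2) hold with $m=1$, as they do for location families. Let $E$ be uniformly GRO, and let $W$ be its prior at the alternative with coefficient vector zero. By uniqueness, as in Lemma~\ref{lem:rb}, $E$ is almost everywhere unchanged when the same vector of $\col Z$ is added to each replicate.

Put $L=\log p$, $K=\log q$ and $a_{i,\beta}=L(\cdot-z_i^\top\beta)-K$. Then
\begin{equation}\label{eq:regression}
\frac1{E(y)}=\int\exp\Big(\sum_{i,j}a_{i,\beta}(y_{ij})\Big)\,dW(\beta).
\end{equation}
Apply Theorem~\ref{thm:tilt} and Fubini's theorem as in the proof of Theorem~\ref{thm:space}, and separate the coordinates. For $W$-almost every $\beta$ and almost every $t\in\col Z$, there is a $\phi\in\col Z$ such that
\begin{equation}\label{eq:rows}
K(\cdot-t_i)+a_{i,\beta}-L(\cdot-\phi_i)\quad\text{is constant for each }i\le r.
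\end{equation}
Let $I$ be the set of indices $i$ such that $c_i\ne0$ for some $c\in\ker Z^\top$. It is nonempty because $r>k$.

Suppose first that, for $W$-almost every $\beta$, all $a_{i,\beta}$ with $i\in I$ are affine, with slopes $b_i$. For $v\in\col Z$, let $v_I$ be $v$ with the coordinates outside $I$ set to zero. It is orthogonal to $\ker Z^\top$, so it also lies in $\col Z$. Adding $uv_I$ to each replicate multiplies the integrand in \eqref{eq:regression} by $\exp(nu\sum_{i\in I}b_iv_i)$. For almost every $y$, the integral is almost everywhere constant in $u$. By strict convexity of the exponential, $\sum_{i\in I}b_iv_i=0$ for $W$-almost every $\beta$. By linearity, this holds simultaneously for all $v\in\col Z$.

Taking for $v$ the constant vector and $s=Z\beta$, we obtain
\[
\sum_{i\in I}b_i=0,\qquad\sum_{i,l\in I}(b_i-b_l)(s_i-s_l)=0.
\]
If $s_i>s_l$, then $b_i>b_l$. Otherwise the ratio $p(\cdot-s_i)/p(\cdot-s_l)$ would be nonincreasing, and a strict shift to the right would be stochastically no larger than the original. Hence the $s_i$ with $i\in I$ are equal, and the $b_i$ vanish. This makes $q$ a translate of $p$, which is excluded.

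We may therefore fix a $\beta$ for which \eqref{eq:rows} holds and some $a_{i,\beta}$ with $i\in I$ is not affine. The row $z_i$ is nonzero, so Lemma~\ref{lem:functional} applies with $d=1$.

Suppose that its second case occurs. Rescale the data, and absorb the translations of $p$ and $q$ into the intercept. Then $L\doteq\kappa_0x-e^x$ and $K\doteq\kappa_1x-e^x$. By \eqref{eq:rows}, there are constants $\delta_i$ with
\[
a_{i,\beta}\doteq(\kappa_0-\kappa_1)x-\delta_ie^x,\qquad e^{-\phi_i}=e^{-t_i}+\delta_i.
\]
The second identity holds for almost every $t$, so $\delta_i\ge0$. For $c\in\ker Z^\top$, it gives
\[
\sum_ic_i\log(1+\delta_ie^{t_i})=c^\top(t-\phi)=0.
\]
By continuity, the left side vanishes for all $t\in\col Z$. Take $t_i=z_i^\top\gamma-u$, multiply by $e^u$, and let $u\to\infty$. This yields $\sum_ic_i\delta_i\exp(z_i^\top\gamma)=0$ for all $\gamma\in\R^k$. The rows are distinct, so $c_i\delta_i=0$ for every $i$. Thus $a_{i,\beta}$ is affine for all $i\in I$, a contradiction.

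So $p$ and $q$ are normal. By invariance, $E$ is almost everywhere a function of the least squares residuals. Under $p_W$ these are independent of the least squares estimator. By \eqref{eq:prior}, the estimator therefore has the same law under the alternative as under $p_W$. Hence the variance of $q$ is at least that of $p$, and equality is excluded because $q$ is not a translate of $p$. \qed

\end{document}
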